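# Sharp Rates of Concentration of Empirical Distributions for Stationary Data under Analytic Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst rate of concentration of the empirical distribution is found for $n$ identically distributed real observations whose joint law satisfies a Poincaré-type inequality with a fixed constant. The rate is $n^{-1/4}$ in the Lévy–Prokhorov distance and $n^{-1/3}(\log n)^{2/3}$ in the Lévy distance. A single stationary sequence attains both rates at all large $n$. The exact rates under a logarithmic Sobolev inequality are also found. The Kantorovich distance behaves differently. Its worst rate is $n^{-1/3}$, but every fixed stationary sequence satisfying a Poincaré-type inequality converges at the rate $o(n^{-1/3})$. This gain can be arbitrarily slow.

# Chapter 1. Introduction

For stationary data, the convergence of an empirical distribution $F_n$ to its mean $F$ is usually studied under mixing conditions. One may assume instead that the joint law satisfies a Poincaré-type or a logarithmic Sobolev inequality. These hypotheses control only smooth statistics, and the known rates are slower than for independent data. We determine how much of this loss is unavoidable.

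The questions come from the thesis of J. H. Kim [9], which bounds the mean Lévy distance $\mathbf E L(F_n,F)$ by $C_\sigma n^{-1/4}\log(n+1)$. The thesis poses the problem of estimating other metrics of weak convergence (Section 4.2), and names the Lévy–Prokhorov distance $\pi$ as a natural choice. It also lists stationary sequences as its first motivating example. Neither is treated there under the analytic hypotheses.

For identically distributed observations, with a fixed constant in the hypothesis, we obtain the following exact worst-case orders.

| | Poincaré | log-Sobolev |
|---|---|---|
| $\mathbf E\,\pi(F_n,F)$ | $n^{-1/4}$ | $n^{-1/4}(\log n)^{-1/8}$ |
| $\mathbf E\,L(F_n,F)$ | $n^{-1/3}(\log n)^{2/3}$ | $n^{-1/3}(\log n)^{1/3}$ |

Thus the exponent $1/4$ of [9] is not optimal for $L$, but it is exactly right for the stronger metric $\pi$. In each column, one stationary sequence attains both orders at all large $n$. In the second column this sequence has standard normal marginals, and its log-Sobolev constant can be arbitrarily close to that of an i.i.d. sequence.

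For the Kantorovich distance $W_p$ under a Poincaré-type inequality, the worst order of $\mathbf E W_p^p$ is $n^{-p/3}$ for $1\le p<3$, $(\log n)/n$ for $p=3$, and $1/n$ for $p>3$. For $p<3$, however, no single stationary sequence attains this order, even along a subsequence.

The exponent $1/4$ has a heuristic explanation. A Poincaré-type inequality allows $m$ observations to move together by $m^{-1/2}$. Where the marginal density is $\lambda$, an interval of length $h$ holds $n\lambda h$ observations, and they can move by $h$ if $n\lambda h^3\le1$. In an exponential tail, the region of density about $\lambda$ has mass about $\lambda$. Taking $\lambda=h$ gives $h=n^{-1/4}$.

Chapter 2 states the problem and recalls earlier work. Chapter 3 proves upper bounds under Poincaré-type inequalities, and Chapter 4 constructs the examples. Chapter 5 gives the matching upper bounds under log-Sobolev inequalities. Chapter 6 proves the gain in Kantorovich distance for a fixed stationary sequence, and Chapter 7 gives an application to random matrices. The Lipschitz estimate behind the examples is in Appendix A.

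# Chapter 2. The Problem of the Worst Rate

## 2.1 Definitions, Notations, and the Problem

For a random vector $X=(X_1,\dots,X_n)$, put
$$F_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad F=\mathbf EF_n,\qquad A=\max_{i,j}|\mathbf EX_i-\mathbf EX_j|.$$
We identify measures on the line with their distribution functions. For identically distributed data, $A=0$.

**Definition 2.1.** The vector $X$ satisfies PI($\sigma^2$), respectively LSI($\sigma^2$), if
$$\operatorname{Var}f(X)\le\sigma^2\,\mathbf E|\nabla f(X)|^2,\quad\text{respectively}\quad \operatorname{Ent}f^2(X)\le2\sigma^2\,\mathbf E|\nabla f(X)|^2,$$
for all bounded smooth $f$ with bounded derivatives. An infinite sequence satisfies one of these inequalities if all its finite blocks do, with the same $\sigma$.

Let $Q(u)=\inf\{x:F(x)\ge u\}$, and define $Q_n$ in the same way from $F_n$. Write $B^h$ for the open $h$-neighborhood of a Borel set $B$, and $|\cdot|$ for Lebesgue measure. Set
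$$\Delta_n(h)=\sup_B\,[F_n(B)-F(B^h)],\qquad D_n(h)=\big|\{u\in(0,1):|Q_n(u)-Q(u)|\ge h\}\big|.$$
The Lévy–Prokhorov distance is $\pi(F_n,F)=\inf\{h>0:\Delta_n(h)\le h\}$. The quantile coupling shows that $\Delta_n\le D_n$. Hence, for every $h>0$,
$$\min\{h,\Delta_n(h)\}\le\pi(F_n,F)\le h+D_n(h).\tag{2.1}$$
For $p\ge1$,
$$W_p^p(F_n,F)=\int_0^1|Q_n-Q|^p\,du=p\int_0^\infty h^{p-1}D_n(h)\,dh.\tag{2.2}$$
The Lévy distance $L(F_n,F)$ is the least $h$ such that $F(x-h)-h\le F_n(x)\le F(x+h)+h$ for all $x$.

**Problem.** For identically distributed data and fixed $\sigma$, what is the largest possible order of each distance? Can one stationary sequence attain it?

## 2.2 Earlier Results

For bounded i.i.d. data, $\mathbf E\pi(F_n,F)=O(n^{-1/3})$; see Dudley [7]. For i.i.d. exponential data, the order of $\mathbf EW_p^p$ changes from $n^{-p/2}$ to $1/n$ at $p=2$ [3, Chapter 6]. Rates under mixing conditions are given in [6, 8, 10]. The Poincaré inequality in [4] concerns the transition operator of a Markov chain and is a different hypothesis from ours. The recent paper [1] studies approximate independence of typical marginals under variance inequalities.

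Besides [9], the closest work is that of Bobkov and Götze [2]. Under PI($\sigma^2$) they proved
$$\mathbf EW_1(F_n,F)\le C\sigma\Big(\frac{A/\sigma+\log n}{n}\Big)^{1/3}.$$
Since $\pi^2\le W_1$, this gives the order $(\log n/n)^{1/6}$ for $\pi$ when $A=0$. Under LSI($\sigma^2$), and for $F$ with a bounded density, they obtained the order $(\log n/n)^{1/3}$ in the Kolmogorov distance. Their two examples of sharpness have either $A$ of order $n$ or $\sigma$ of order $\sqrt n$.

The exponent $1/3$ in our upper bounds therefore goes back to [2]. Our main contributions are the exact Lévy–Prokhorov rates, the stationary examples, and Theorem 6.2.

## 2.3 Standard Properties of the Hypotheses

We use the following facts; see [11] and [9, Chapters 3 and 5].

LSI($\sigma^2$) implies PI($\sigma^2$). Both are preserved by products and by weak limits, and a $K$-Lipschitz map replaces $\sigma$ by $K\sigma$. The law with density $\frac12e^{-|x|}$ satisfies PI(4), and the standard normal law satisfies LSI(1).

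If $f$ is 1-Lipschitz, then $\operatorname{Var}f(X)\le\sigma^2$, and for $t\ge0$,
$$\mathbf P\{f(X)\le\mathbf Ef(X)-t\}\le\begin{cases}3e^{-t/\sigma}&\text{under PI}(\sigma^2),\\ e^{-t^2/2\sigma^2}&\text{under LSI}(\sigma^2).\end{cases}\tag{2.3}$$
Finally, if a random variable $G$ vanishes with probability at least $1/2$, the Cauchy–Schwarz inequality gives
$$\mathbf EG^2\le2\operatorname{Var}G.\tag{2.4}$$

# Chapter 3. Poincaré-type Inequalities and the Displacement of Quantiles

In this chapter $X$ satisfies PI($\sigma^2$), and its coordinates need not be identically distributed. Constants without subscripts are absolute.

## 3.1 A Deviation Inequality

The log-Sobolev case of the next lemma is a variant of the pointwise bounds that are obtained in [2] by infimum-convolution.

**Lemma 3.1.** *For $x\in\mathbf R$ and $h,\delta>0$,*
$$\mathbf P\{F_n(x)\ge F(x+h)+\delta\}\le9\exp\big(-h\sqrt{n\delta}/\sigma\big).$$
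*Under LSI($\sigma^2$) the right side may be replaced by $2\exp(-nh^2\delta/2\sigma^2)$.*

*Proof.* Let $k=\lceil n(F(x+h)+\delta)\rceil$. We may assume that $k\le n$. Let $f$ be the Euclidean distance from $X$ to the set of vectors having at least $k$ coordinates in $(-\infty,x]$. To reach this set, at least $k-nF_n(x+h)$ coordinates must move by more than $h$. Hence
$$\mathbf Ef^2\ge nh^2\delta,\qquad(\mathbf Ef)^2\ge nh^2\delta-\sigma^2,\qquad\mathbf Ef\ge h\sqrt{n\delta}-\sigma.$$
The event in question is $\{f=0\}$. Apply (2.3) with $t=\mathbf Ef$. ∎

For $0<u<1$, put $d_h(u)=u-F(Q(u)-h)$, which is positive. Taking $x=Q(u)-2h$ in the lemma gives
$$\mathbf P\{Q_n(u)\le Q(u)-2h\}\le9\exp\big(-h\sqrt{n\,d_h(u)}/\sigma\big).\tag{3.1}$$

## 3.2 Regions of Low Density

We next show that $d_h$ is rarely small. The test functions are of the kind used for weighted Hardy inequalities [12].

**Lemma 3.2.** *For $0<h\le\sigma$ and $\delta>0$,*
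$$|\{u:d_h(u)\le\delta\}|\le C\delta(A+\sigma)/h.$$

*Proof.* Put $\ell=h/2$ and $I_k=(k\ell,(k+1)\ell]$. Call $I_k$ *light* if $F(I_k)\le\delta$. If $Q(u)\in I_{k+1}$, then
$$d_h(u)\ge u-F(k\ell)=F(I_k)+\big[u-F((k+1)\ell)\big],$$
and the bracket is positive. So the set of $u$ with $Q(u)\in I_{k+1}$ and $d_h(u)\le\delta$ has measure at most $\delta$, and it is empty unless $I_k$ is light.

Choose an interval $[a,b]$ of length at most $A+2\sigma$ containing a median of every $X_i$. Given an integer $K\ge1$, take the first $K$ light intervals to the right of $b$. Let $z$ be the right endpoint of the last one, and put $T_+=1-F(z)$.

There is a smooth function $g$ that vanishes on $(-\infty,b]$, equals $K\ell$ on $[z,\infty)$, and has $0\le g'\le2$, with $g'$ supported in these $K$ intervals. Apply (2.4) and PI($\sigma^2$) to $g(X_i)$, and average over $i$. This gives $(K\ell)^2T_+\le8\sigma^2K\delta$. Define $T_-$ in the same way on the left of $a$. Then
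$$T_\pm\le\frac{8\sigma^2\delta}{K\ell^2}.\tag{3.2}$$

At most $(b-a)/\ell+2$ of the intervals meet $[a,b]$. The light intervals beyond the $2K$ selected ones contribute at most $T_++T_-+\delta$. Therefore
$$|\{d_h\le\delta\}|\le\Big(\frac{b-a}{\ell}+2K+3\Big)\delta+T_++T_-.\tag{3.3}$$
Take $K=\lceil\sigma/\ell\rceil$. ∎

## 3.3 Concentration in the Lévy–Prokhorov and Kantorovich Metrics

We estimate $\mathbf ED_n(2h)$ in two cases.

*Case I: $h\le\sigma$.* Put $\delta_0=\sigma^2/(nh^2)$. By Lemma 3.2,
$$\int_0^1e^{-\sqrt{d_h(u)/\delta_0}}\,du=\int_0^\infty e^{-t}\,|\{d_h\le\delta_0t^2\}|\,dt\le\frac{C\sigma^2(A+\sigma)}{nh^3}.$$
Integrate (3.1) over $u$, and do the same for $-X$, whose quantile function is $-Q(1-u)$ almost everywhere. We get
$$\mathbf ED_n(2h)\le\frac{C\sigma^2(A+\sigma)}{nh^3}.$$

*Case II: $h>\sigma$.* Let $X'$ be an independent copy of $X$, and put $Z_u=Q_n(u)-Q_n'(u)$. Order statistics are 1-Lipschitz, so the symmetric variable $Z_u$ satisfies PI($2\sigma^2$).

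For $t\ge0$, apply (2.4) to a smooth function of $Z_u$ that rises from 0 to 1 on $[t,t+4\sigma]$ with slope at most $1/(2\sigma)$. This gives
$$\mathbf P\{Z_u\ge t+4\sigma\}\le\mathbf P\{t<Z_u<t+4\sigma\}.$$
The tail of $Z_u$ is thus at least halved at every step of length $4\sigma$. Using Case I,
$$\int_0^1\mathbf E(|Z_u|-h)_+\,du\le C\sigma e^{-ch/\sigma}\int_0^1\mathbf P\{|Z_u|\ge\sigma\}\,du\le C\sigma e^{-ch/\sigma}\,\mathbf ED_n(\sigma/2)\le C\,\frac{A+\sigma}{n}\,e^{-ch/\sigma}.$$

For distribution functions $G,H$ with quantile functions $Q_G,Q_H$, Fubini's theorem gives
$$\int_0^1(|Q_G-Q_H|-h)_+\,du=\int\big[(G(x)-H(x+h))_++(H(x)-G(x+h))_+\big]\,dx.$$
This is convex in $H$. Since $F=\mathbf EF_n'$, Jensen's inequality yields
$$h\,\mathbf ED_n(2h)\le\mathbf E\int_0^1(|Q_n-Q|-h)_+\,du\le C\,\frac{A+\sigma}{n}\,e^{-ch/\sigma}.$$

After decreasing $c$, the two cases combine as follows.

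**Theorem 3.3.** *Under PI($\sigma^2$), for every $h>0$,*
$$\mathbf ED_n(h)\le C\,\frac{\sigma^2(A+\sigma)}{nh^3}\,e^{-ch/\sigma}.$$

Insert this bound in (2.1) and optimize over $h$. Insert it also in (2.2), together with $D_n\le1$.

**Corollary 3.4.** *Under PI($\sigma^2$),*
$$\mathbf E\,\pi(F_n,F)\le C\Big(\frac{\sigma^2(A+\sigma)}{n}\Big)^{1/4}.$$
*If $A=0$ and $n\ge2$, then*
$$\mathbf EW_p^p(F_n,F)\le C_p\,\sigma^p\times\begin{cases}n^{-p/3},&1\le p<3,\\ (\log n)/n,&p=3,\\ 1/n,&p>3.\end{cases}$$

## 3.4 Concentration in the Lévy Metric

Suppose that $F_n(x)>F(x+2h)+2h$ for some $x$. Let $j$ be the least integer with $jh>F(x+2h)$. Then $1\le j<1/h$. The point $x_j=Q(jh)-2h$ exceeds $x$, and so
$$F_n(x_j)>(j+1)h>F(x_j+h)+h.$$
The points $x_j$ are deterministic. Apply Lemma 3.1 at each of them, and repeat the argument for $-X$.

**Proposition 3.5.** *Under PI($\sigma^2$), for every $h>0$,*
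$$\mathbf P\{L(F_n,F)>2h\}\le\frac{18}{h}\exp\big(-\sqrt{nh^3}/\sigma\big).$$
*In particular, $\mathbf EL(F_n,F)\le C_\sigma n^{-1/3}(\log n)^{2/3}$ for $n\ge2$.*

The last bound follows by taking $h^3=(3\sigma\log n)^2/n$.

# Chapter 4. Stationary Sequences with the Slowest Concentration

We treat two marginal laws together. For $\alpha=1$, let $F$ have density $\rho(x)=\frac12e^{-|x|}$. For $\alpha=2$, let $F$ be standard normal, with density $\rho$.

We start from an i.i.d. sample and push the points in certain short intervals to the left or to the right. Each interval is driven by its own slowly varying signal. Combining independent components with different time scales is a familiar way to build stationary counterexamples; see [5]. Here we must also preserve the marginal law and keep the Lipschitz constant close to 1, uniformly over all the scales.

## 4.1 The Construction

A *cell* is an interval $J=(a,a+\ell)$ together with an even integer $N\ge2$ and a number $t\ge1$, such that
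$$\ell\,|(\log\rho)'|\le\tfrac15\ \text{ a.e. on }(a-\ell,a+2\ell),\qquad 1\le m:=N F(J)\le t^2/\ell^2.\tag{4.1}$$
The parameters $a,\ell,N,t,m$ depend on $J$. The first condition implies
$$\frac{F(J)}{2\ell}\le\rho\le\frac{2F(J)}{\ell}\quad\text{on }(a-\ell,a+2\ell).\tag{4.2}$$

Fix a countable family of disjoint cells and a small $\varepsilon>0$. Fix also three smooth functions with values in $[0,1]$:

- $\psi$ is supported in $(\frac13,\frac23)$, and $\psi(\frac12)=1$;
- $\phi$ is supported in $(0,1)$ and equals 1 on $[\frac13,\frac23]$;
- $\omega$ equals 1 on $[0,4]$ and 0 on $[5,\infty)$.

**The displacement.** For $|z|\le1$, put
$$F_{J,z}(x)=F(x)+\varepsilon z\,F(J)\,\psi\Big(\frac{x-a}{\ell}\Big),\qquad T_J(y,z)=F_{J,z}^{-1}(F(y)).$$
By (4.2), $F_{J,z}$ has density $(1+O(\varepsilon))\rho$. For small $\varepsilon$ it is therefore a distribution function. The map $T_J(\cdot,z)$ is increasing and is the identity outside the middle third of $J$.

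**The signal.** Let $Y_i$ and $\xi_{J,i}$, for $i\in\mathbf Z$ and all cells $J$, be independent with law $F$. Define
$$\theta(x_1,\dots,x_N)=\begin{cases}\frac12(\max_k x_k+\min_k x_k),&\alpha=1,\\ N^{-1/2}(x_1+\dots+x_N),&\alpha=2.\end{cases}$$
This function is odd and 1-Lipschitz. Let $\zeta_{J,i}$ be the point of $[-1,1]$ nearest to $t^{-1}\theta(\xi_{J,i},\dots,\xi_{J,i+N-1})$.

**The cutoff.** We switch the signal off when too many nearby observations lie in $J$. Put
$$R_{J,i}=\Big(\frac1m\sum_{0<|k-i|\le2N}\phi^2\Big(\frac{Y_k-a}{\ell}\Big)\Big)^{1/2},\qquad z_{J,i}=\omega(R_{J,i})\,\zeta_{J,i}.$$

Finally, set $X_i=T_J(Y_i,z_{J,i})$ if $Y_i$ lies in the cell $J$, and $X_i=Y_i$ if it lies in no cell.

**Proposition 4.1.** *For $\varepsilon$ below an absolute constant, the sequence $(X_i)$ is stationary with marginal law $F$. It satisfies PI($4(1+C\varepsilon)^2$) if $\alpha=1$, and LSI($(1+C\varepsilon)^2$) if $\alpha=2$. The constant $C$ does not depend on the family of cells.*

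*Proof.* The construction commutes with shifts, which gives stationarity. The variable $z_{J,i}$ is independent of $Y_i$. It has mean zero, because $\zeta_{J,i}$ is symmetric and independent of $R_{J,i}$. For $x\in J$ we therefore have
$$\mathbf P\{X_i\le x\}=\mathbf EF_{J,z_{J,i}}(x)=F(x).$$
For $x$ outside the cells, the events $\{X_i\le x\}$ and $\{Y_i\le x\}$ coincide.

If there are finitely many cells, Appendix A shows that $(X_1,\dots,X_n)$ is a $(1+C\varepsilon)$-Lipschitz function of finitely many of the variables $Y_k,\xi_{J,k}$. The inequalities then follow from Section 2.3. For a countable family, add the cells one at a time. Each $X_i$ changes at most once, so the inequalities pass to the limit. ∎

From now on $\varepsilon$ is fixed, and constants may depend on it.

## 4.2 Displaced Cells

Let $B_J=(a,a+\ell/2]$. We call $J$ *displaced at time $n$* if
$$F_n(B_J)\ge F(B_J)+\tfrac{\varepsilon}{2}F(J).$$
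For $h\le\varepsilon\ell/16$, (4.2) gives $F(B_J^h)\le F(B_J)+\frac\varepsilon4F(J)$. Taking a union of the sets $B_J$, we obtain
$$\Delta_n(h)\ge\frac\varepsilon4\sum_J F(J),\tag{4.3}$$
where the sum runs over the displaced cells of length at least $16h/\varepsilon$.

If $L(F_n,F)<h$, then $F_n(B_J)\le F(B_J^h)+2h$. Since $F(J)\le\ell$, a single displaced cell forces
$$L(F_n,F)\ge\varepsilon F(J)/16.\tag{4.4}$$

**Lemma 4.2.** *Let $N/4\le n\le N/2$. The cell $J$ is displaced at time $n$ on an event $G_J\cap H_J$, where $G_J$ depends only on $(\xi_{J,k})_k$, $H_J$ depends only on $(Y_k)$, and*
$$\mathbf P(G_J)\ge e^{-C_0t^\alpha},\qquad\mathbf P(H_J)\ge1-2e^{-cm}.$$

*Proof.* Let $G_J$ be the event that $\zeta_{J,i}=1$ for all $1\le i\le N/2$. All the corresponding windows $[i,i+N-1]$ contain the block $[N/2,N]$.

*Case I: $\alpha=1$.* With probability at least $1/4$, we have $\xi_{J,k}\ge-\log N$ for all $1\le k\le3N/2$. Conditionally on this, some variable in the common block exceeds $\log N+2t$ with probability at least
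$$1-\Big(1-\frac{e^{-2t}}{2N}\Big)^{N/2}\ge\frac{e^{-2t}}{8}.$$
Together these events imply $G_J$.

*Case II: $\alpha=2$.* Each window consists of the common block, a left part and a right part. By Kolmogorov's maximal inequality, the sums over all the left parts are at most $\sqrt N$ in absolute value with probability at least $1/2$. The same holds independently on the right. Independently of both, the sum over the common block exceeds $(t+2)\sqrt N$ with probability at least $e^{-Ct^2}$. Again these events imply $G_J$.

Let $H_J$ be the event that both of the following hold.

1. At most $16m$ indices $k\in[1-2N,n+2N]$ have $Y_k\in J$.
2. At least $n\big(F(B_J)+\frac\varepsilon2F(J)\big)$ indices $1\le i\le n$ have $T_J(Y_i,1)\in B_J$.

Both counts are binomial. The first has mean at most $9m/2$. The second has mean $n(F(B_J)+\varepsilon F(J))\le nF(J)$. Since $nF(J)\ge m/4$, Chernoff's inequality gives the bound on $\mathbf P(H_J)$.

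On $G_J\cap H_J$ we have $R_{J,i}\le4$, and hence $z_{J,i}=1$, for all $1\le i\le n$. The second condition then says that $J$ is displaced. ∎

## 4.3 Lower Bounds

To *fill* an interval with cells of length $\ell$ means to place in it as many disjoint cells of that length as possible.

**Theorem 4.3.** *(a) For every $\sigma^2>4$ there are $c>0$ and a stationary sequence with marginal density $\frac12e^{-|x|}$, satisfying PI($\sigma^2$), for which*
$$\pi(F_n,F)\ge c\,n^{-1/4},\qquad L(F_n,F)\ge c\,n^{-1/3}(\log n)^{2/3}.$$

*(b) For every $\sigma^2>1$ there are $c>0$ and a stationary sequence with standard normal marginals, satisfying LSI($\sigma^2$), for which*
$$\pi(F_n,F)\ge c\,n^{-1/4}(\log n)^{-1/8},\qquad L(F_n,F)\ge c\,n^{-1/3}(\log n)^{1/3}.$$

*In both parts the inequalities hold with probability at least $1-\exp(-n^c)$ for every large $n$. In particular, almost surely they hold for all large $n$.*

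*Proof.* Take $\alpha=1$ in (a) and $\alpha=2$ in (b), and choose $\varepsilon$ according to Proposition 4.1. For each $N=2^j$ with $j\ge j_0$, where $j_0$ is large, we introduce two groups of cells. They serve the sample sizes $N/4<n\le N/2$.

*Cells in the tail.* Put
$$t=1,\qquad\ell_N=N^{-1/4}(\log N)^{-(\alpha-1)/8},\qquad\lambda_N=\frac1{N\ell_N^3}.$$
Fill $I_N=\{x>0:\lambda_{2N}<\rho(x)<\lambda_N\}$ with cells of length $\ell_N$. The intervals $I_N$ are disjoint and lie in $(1,\infty)$.

The ratio $\lambda_{2N}/\lambda_N$ tends to $2^{-1/4}$, and $|(\log\rho)'|$ is of order $(\log N)^{(\alpha-1)/2}$ near $I_N$. Thus $I_N$ has length of order $(\log N)^{-(\alpha-1)/2}$, and $F(I_N)$ is of order $\ell_N$. The group has at least $N^{1/5}$ cells, each with $\frac12\ell_N^{-2}\le m\le\ell_N^{-2}$. In particular, (4.1) holds.

The events $G_J$ are independent and have probability at least $e^{-C_0}$. Apply Chernoff's inequality to them, and a union bound to the complements of the $H_J$. Outside an event of probability $\exp(-n^c)$, a fixed fraction of these cells is displaced. Then (4.3) gives $\Delta_n(\varepsilon\ell_N/16)\ge c\ell_N$, and (2.1) gives the bound for $\pi$.

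*Cells in the center.* Put
$$t=\Big(\frac{\log N}{10C_0}\Big)^{1/\alpha},\qquad\ell=(t^2/N)^{1/3},$$
and fill $(\frac1{j+1},\frac1j)$ with cells of length $\ell$. There are at least $N^{1/4}$ of them. Each has $c\ell\le F(J)\le\ell$, so (4.1) holds and $m\ge cN^{2/3}$.

Now $\mathbf P(G_J)\ge N^{-1/10}$. By independence, some $G_J$ occurs with probability at least $1-\exp(-N^{3/20})$. All the events $H_J$ occur outside an event of probability $\exp(-n^c)$. By (4.4), we then have $L(F_n,F)\ge c\ell$.

The last assertion follows from the Borel–Cantelli lemma. ∎

For a given $n$, one example shows that Theorem 3.3 is sharp at all scales from $n^{-1/3}$ to a constant.

**Theorem 4.4.** *For every $\sigma^2>4$ there is $c>0$ with the following property. For each $n$, some stationary sequence depending on $n$ satisfies PI($\sigma^2$) and*
$$\mathbf E\Delta_n(h)\ge\frac{c}{nh^3}\qquad\text{for all }n^{-1/3}\le h\le c.$$
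*Hence all three orders for $\mathbf EW_p^p$ in Corollary 3.4 are sharp.*

*Proof.* Take $\alpha=1$, $N=2n$ and $t=1$. For each $\ell=2^{-j}$ in $[n^{-1/3},\ell_0]$, put $\lambda=1/(N\ell^3)\le\frac12$. Fill $\{x>0:\lambda/8<\rho(x)<\lambda\}$ with cells of length $\ell$. These intervals are disjoint and have length $\log8$, and their cells have $\ell^{-2}/8\le m\le\ell^{-2}$.

If the constant $\ell_0$ is small enough, (4.1) holds and $\mathbf P(H_J)\ge\frac12$. Each cell is then displaced with probability at least $\frac12e^{-C_0}$. The cells of length $\ell$ have total mass at least $\lambda/8$. Apply (4.3) to the group with $16h/\varepsilon\le\ell<32h/\varepsilon$.

The last assertion follows from (2.2) and $D_n\ge\Delta_n$. ∎

Multiplying the observations by a constant changes each of our distances by a bounded factor. The same orders are therefore attained for every fixed $\sigma>0$.

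# Chapter 5. Log-Sobolev Inequalities

We now show that the logarithmic factors in Theorem 4.3(b) are the right ones.

**Theorem 5.1.** *If $X_1,\dots,X_n$, $n\ge2$, are identically distributed and satisfy LSI($\sigma^2$), then*
$$\mathbf E\,\pi(F_n,F)\le C_\sigma\,n^{-1/4}(\log n)^{-1/8},\qquad\mathbf EL(F_n,F)\le C_\sigma\,n^{-1/3}(\log n)^{1/3}.$$

*Proof.* We may assume that $n$ is large. With the second part of Lemma 3.1, the argument of Section 3.4 gives
$$\mathbf P\{L(F_n,F)>2h\}\le\frac4h\,e^{-nh^3/2\sigma^2}.$$
This is the Lévy-metric form of [2, Theorem 1.2], and it implies the bound for $L$.

For $\pi$, put
$$h=n^{-1/4}(\log n)^{-1/8},\qquad K=\Big\lceil\frac1{h\sqrt{\log n}}\Big\rceil,\qquad\delta_1=\frac{(\log n)^2}{nh^2}.$$
Repeat the proof of Lemma 3.2 for $\delta\le\delta_1$, taking $a=b$ to be a median of $F$. By (3.2), $T_\pm\le n^{-1/5}$.

Recall that $\operatorname{Ent}_F(g^2)\ge\int g^2v\,dF$ whenever $\int e^v\,dF\le1$. If $T_+>0$, choose $v=-\infty$ on $(-\infty,b]$, where $g$ vanishes, $v=0$ on $(b,z]$, and $v=\log\frac1{2T_+}$ on $(z,\infty)$. The log-Sobolev inequality gives
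$$(K\ell)^2\,T_+\log\frac1{2T_+}\le8\sigma^2K\delta.$$
The logarithm is at least $c\log n$, and the same argument applies to $T_-$. So (3.3) becomes
$$|\{d_h\le\delta\}|\le\frac{C_\sigma\,\delta}{h\sqrt{\log n}},\qquad\delta\le\delta_1.$$

Integrate the log-Sobolev form of (3.1) over $u$, for both $X$ and $-X$. We obtain
$$\mathbf ED_n(2h)\le\frac{C_\sigma}{nh^3\sqrt{\log n}}+4e^{-(\log n)^2/2\sigma^2}\le C_\sigma h.$$
It remains to apply (2.1). ∎

Corollary 3.4, Proposition 3.5 and Theorems 4.3 and 5.1 establish the table in Chapter 1.

# Chapter 6. The Kantorovich Distance for a Fixed Stationary Sequence

In Theorem 4.3, different sample sizes use different parts of the line, whose masses tend to zero. This costs nothing in the metrics $\pi$ and $L$, but it does cost something in $W_1$. We show that no other construction avoids the loss. The reason is that persistent fluctuations at fine scales force an improvement of the Poincaré-type inequality itself.

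## 6.1 Self-improvement of the Poincaré-type Inequality

Let $(X_i)_{i\in\mathbf Z}$ be stationary and satisfy PI($\sigma^2$). Realize it as the coordinate process on $\mathbf R^{\mathbf Z}$, with the shift $(\tau x)_k=x_{k+1}$. For a function $w$ on this space, write $w_i=w\circ\tau^i$. Let $\mathcal C$ be the class of smooth functions of finitely many coordinates that are bounded together with all their derivatives. It is dense in $L^2(\mathbf P)$.

A measurable function $w$ with values in $[0,1]$ is a *weight* if
$$\operatorname{Var}f\le\sigma^2\sum_i\mathbf E\,w_i(\partial_if)^2\qquad\text{for all }f\in\mathcal C.\tag{6.1}$$
By assumption, the constant 1 is a weight.

A function $r$ is a *slope* if it is the weak limit in $L^2(\mathbf P)$ of $\partial_0u^{(j)}$, for some $u^{(j)}\in\mathcal C$ with
$$\|u^{(j)}\|_\infty\to0,\qquad|\partial_0u^{(j)}|\le1,\qquad\sum_{k\ne0}\mathbf E(\partial_ku^{(j)})^2\to0.\tag{6.2}$$

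The next lemma is a form of the passage from a quadratic form to its closable part [13]. Its proof uses oscillating test functions, as in homogenization theory.

**Lemma 6.1.** *There is a measurable set $\Gamma$ such that $1_\Gamma$ is a weight and every slope vanishes almost surely on $\Gamma$.*

*Proof.* Let $w$ be a weight, let $r$ be a slope, and let $f,\kappa\in\mathcal C$. Define
$$f^{(j)}(x)=f\Big(\big(x_i-\kappa_i(x)\,u_i^{(j)}(x)\big)_i\Big).$$
Then $f^{(j)}\in\mathcal C$, and $f^{(j)}\to f$ uniformly. By the chain rule and (6.2), the difference between $\nabla f^{(j)}$ and the vector with coordinates
$$(1-\kappa\,\partial_0u^{(j)})_i\;\partial_if$$
tends to zero in $L^2(\mathbf P;\ell^2)$. Also,
$$(1-\kappa\,\partial_0u^{(j)})^2\le1-2\kappa\,\partial_0u^{(j)}+\kappa^2.$$

Apply (6.1) to $f^{(j)}$ and let $j\to\infty$. We obtain (6.1) for $f$, with $w$ replaced by $w(1-2\kappa r+\kappa^2)$. Letting $\kappa\to r$ in $L^2$ shows that $w(1-r^2)$ is a weight. By iteration and dominated convergence, $w\,1_{\{r=0\}}$ is a weight.

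Since $L^2(\mathbf P)$ is separable, the set of slopes has a countable dense subset. Let $\Gamma$ be the intersection of the zero sets of its members. Every slope vanishes almost surely on $\Gamma$, and $1_\Gamma$ is a weight by dominated convergence. ∎

## 6.2 The Gain from Stationarity

**Theorem 6.2.** *If a stationary sequence satisfies PI($\sigma^2$), then for every $1\le p<3$,*
$$\mathbf EW_p^p(F_n,F)=o(n^{-p/3}).$$

*Proof.* Put $b=n^{-1/3}$ and fix $R>1$. For a random function $Z$, write
$$\|Z\|=\mathbf E\int_{-R}^R|Z(x)-\mathbf EZ(x)|\,dx.$$
We first prove that $\|F_n\|=o(b)$.

Let $\varphi$ be an even smooth probability density supported in $[-1,1]$, with distribution function $\Phi$. Fix $0<\eta<1$ and $\kappa\in\mathcal C$ with $0\le\kappa\le1$. Put $\gamma=\|\kappa-1_\Gamma\|_{L^2}$ and
$$S^\kappa_\ell(x)=\frac1n\sum_{i=1}^n\kappa_i\,\Phi\Big(\frac{x-X_i}{\ell}\Big).$$
Decompose
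$$F_n=(F_n-S^1_{\eta b})+S^{1-\kappa}_{\eta b}+S^\kappa_{b/\eta}+(S^\kappa_{\eta b}-S^\kappa_{b/\eta}).\tag{6.3}$$
Below, $C$ depends only on $R$, $\sigma$ and $\varphi$. The constants in $O(\cdot)$ may also depend on $\kappa$ and $\eta$.

*The first three terms.* Each observation contributes to $F_n-S^1_{\eta b}$ only on an interval of length $2\eta b$. So the first term has norm at most $C\eta b$.

In the gradient of $S^\kappa_\ell(x)$, the derivatives of the $\kappa_i$ contribute a vector of squared length $O(1/n)$. Apply (6.1) with the weight $1_\Gamma$, and integrate over $x$. This gives
$$\int_{-R}^R\operatorname{Var}S^\kappa_\ell(x)\,dx\le\frac{C}{n\ell}\,\mathbf E[1_\Gamma\kappa^2]+O(1/n).$$
The same holds with $1-\kappa$ in place of $\kappa$, and $\mathbf E[1_\Gamma(1-\kappa)^2]\le\gamma^2$. Since $1/(nb)=b^2$, the first three terms of (6.3) have total norm at most
$$C\big(\eta+\gamma\eta^{-1/2}+\eta^{1/2}\big)\,b+o(b).\tag{6.4}$$

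*The last term.* It equals $b\,s(x)$, where
$$s(x)=\frac1{nb}\sum_{i=1}^n\kappa_i\,\Psi\Big(\frac{x-X_i}{b}\Big),\qquad\Psi(y)=\Phi(y/\eta)-\Phi(\eta y).$$
The function $\Psi$ is smooth, odd and compactly supported. It therefore has a compactly supported primitive $\Theta$. For $1\le i\le n$, define
$$v^{[i]}=-\int\Theta\Big(\frac{x-X_i}{b}\Big)\tanh s(x)\,dx,\qquad q^{[i]}=\frac1b\int\Psi\Big(\frac{x-X_i}{b}\Big)\tanh s(x)\,dx.$$
Then $v^{[i]}\in\mathcal C$, $|v^{[i]}|=O(b)$, and $|q^{[i]}|\le M:=\int|\Psi|$. The number $M$ does not depend on $\kappa$.

The gradient of $s(x)$ with respect to the observations has $n+O(1)$ nonzero coordinates, each of size $O(1/(nb^2))$. With $e_i$ the $i$th coordinate vector, it follows that, uniformly,
$$|\nabla v^{[i]}-q^{[i]}e_i|=O\Big(\frac{b}{\sqrt n\,b^2}\Big)=O(n^{-1/6}).$$
Hence the functions
$$u^{(n)}=\frac1{(M+1)\,n}\sum_{i=1}^nv^{[i]}\circ\tau^{-i}$$
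satisfy (6.2) for large $n$. By stationarity,
$$\mathbf E\int s\tanh s\,dx=\frac1n\sum_{i=1}^n\mathbf E\,\kappa_iq^{[i]}=(M+1)\,\mathbf E[\kappa\,\partial_0u^{(n)}]+o(1).$$

Every subsequence of $\partial_0u^{(n)}$ has a further subsequence converging weakly to a slope $r$. By Lemma 6.1,
$$\mathbf E\,\kappa r=\mathbf E(\kappa-1_\Gamma)r\le\gamma.$$
Therefore $\limsup_n\mathbf E\int s\tanh s\,dx\le(M+1)\gamma$. Using $|s|\le\eta+s\tanh s/\tanh\eta$, we get
$$\limsup_n\|s\|\le4R\eta+\frac{2(M+1)\gamma}{\tanh\eta}.\tag{6.5}$$

In (6.4) and (6.5), first let $\kappa\to1_\Gamma$ in $L^2$, and then let $\eta\to0$. This proves that $\|F_n\|=o(b)$.

*Conclusion.* Computing the area between the graphs of $F_n$ and $F$ in two ways gives
$$\int_{\{|Q|\le R-1\}}\min\{|Q_n-Q|,1\}\,du\le\int_{-R}^R|F_n-F|\,dx.$$
Since $R$ is arbitrary, $n^{1/3}|Q_n-Q|\to0$ in measure with respect to $\mathbf P\otimes du$. By Theorem 3.3,
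$$(\mathbf P\otimes du)\{n^{1/3}|Q_n-Q|\ge y\}\le C\sigma^3y^{-3},\qquad y>0.$$
For $p<3$ the $p$th powers are thus uniformly integrable, and their integrals tend to zero. ∎

The conclusion admits no universal rate, even under a log-Sobolev inequality.

**Theorem 6.3.** *Let $\sigma^2>1$, and let $\beta_n>0$ tend to zero. There is a stationary sequence with standard normal marginals that satisfies LSI($\sigma^2$) and*
$$\limsup_{n\to\infty}\frac{\mathbf EW_1(F_n,F)}{\beta_n\,n^{-1/3}}=\infty.$$

*Proof.* Choose $n_1<n_2<\cdots$ with $\beta_{n_j}\le j^{-3}$. In the construction of Chapter 4 with $\alpha=2$, fill $(\frac1{j+1},\frac1j)$ with cells having $N=2n_j$, $t=1$ and $\ell=N^{-1/3}$.

Take the $n_j$ so large that (4.1) holds, that $\mathbf P(H_J)\ge\frac12$, and that the cells cover at least half of each interval. By (4.3) and Lemma 4.2, with $h=\varepsilon\ell/16$,
$$\mathbf EW_1(F_{n_j},F)\ge h\,\mathbf E\Delta_{n_j}(h)\ge c\,j^{-2}n_j^{-1/3}.\qquad∎$$

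# Chapter 7. Application to Random Matrices

Let $M=n^{-1/2}(\xi_{jk})$ be a real symmetric $n\times n$ matrix, and let $F_n$ be the empirical distribution of its eigenvalues. Theorem 6.8 of [9] gives the order $n^{-1/2}\log n$ for the Lévy distance. For matrices of bounded expected norm, the exponent $1/2$ is exact in the Lévy–Prokhorov metric.

**Corollary 7.1.** *If $(\xi_{jk})_{j\le k}$ satisfies PI($\sigma^2$), then*
$$\mathbf E\,\pi(F_n,F)\le C\,\sigma^{1/2}\big(\mathbf E\|M\|+\sigma/\sqrt n\big)^{1/4}\,n^{-1/2}.$$
*For every $n$ there is a matrix with independent, not identically distributed entries satisfying PI(1), such that $\|M\|\le2$ and $\pi(F_n,F)\ge\frac14n^{-1/2}$ almost surely.*

*Proof.* By the Hoffman–Wielandt inequality, the ordered eigenvalues satisfy PI($2\sigma^2/n$); see [9, Section 6.2]. For them, $A\le2\,\mathbf E\|M\|$. Corollary 3.4 gives the upper bound.

The example is adapted from [2, Example 1]. Let $k=\lfloor\sqrt n\rfloor$. For $j\le k$, take $\xi_{jj}$ independent and uniform on $(j,j+1)$. Set all other entries equal to zero. Apart from an atom at zero, $F$ has a density bounded by $n^{-1/2}$.

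Let $B$ be the set of nonzero eigenvalues, and let $h=\frac14n^{-1/2}$. Then $0\notin B^h$, and
$$F_n(B)-F(B^h)\ge\frac kn-\frac{2hk}{\sqrt n}=\frac k{2n}\ge h.$$
Apply (2.1). ∎

# Appendix A. The Lipschitz Estimate

We prove that, for finitely many cells, the map $(Y,\xi)\mapsto(X_1,\dots,X_n)$ of Section 4.1 is $(1+C\varepsilon)$-Lipschitz. All constants here are absolute.

Write $T=T_J(y,z)$. Since $|F(T)-F(y)|\le\varepsilon F(J)$, (4.2) gives $|T-y|\le2\varepsilon\ell$. By (4.1), it follows that $\rho(y)/\rho(T)=1+O(\varepsilon)$. Differentiating the identity $F_{J,z}(T)=F(y)$, we obtain
$$|\partial_yT-1|\le C\varepsilon,\qquad|\partial_zT|\le C\varepsilon\ell.$$
Both left sides vanish unless $y$ lies in the middle third of $J$.

The formula
$$X_i=Y_i+\sum_J\big(T_J(Y_i,z_{J,i})-Y_i\big)$$
defines a locally Lipschitz function of finitely many variables. It is therefore enough to bound its derivative almost everywhere. Let a dot denote differentiation in a direction $(\dot Y,\dot\xi)$. Then
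$$\dot X_i=(1+O(\varepsilon))\,\dot Y_i+\sum_Je_{J,i},\qquad e_{J,i}=\partial_zT_J(Y_i,z_{J,i})\,\dot z_{J,i}.\tag{A.1}$$

Call $i$ *active* for $J$ if $Y_i$ lies in the middle third of $J$ and $R_{J,i}<5$. If $i$ is not active for $J$, then $e_{J,i}=0$. Each index is active for at most one cell.

Suppose that a block of $2N+1$ consecutive integers contains an active index $i$. Every other active index in the block contributes 1 to $mR_{J,i}^2$. So the block contains at most $25m+1\le26m$ active indices. Consequently, every integer $k$ lies within distance $2N$ of at most $52m$ active indices.

The Euclidean norm and the function $\theta$ are both 1-Lipschitz. Hence
$$\dot z_{J,i}^2\le\frac{C}{m\ell^2}\sum_{|k-i|\le2N,\ Y_k\in J}\dot Y_k^2+\frac{2}{t^2}\sum_{i\le k<i+N}\dot\xi_{J,k}^2.$$
Sum over the active indices, and use the condition $m\ell^2\le t^2$ from (4.1). This gives
$$\sum_ie_{J,i}^2\le C\varepsilon^2\Big(\sum_{k:\,Y_k\in J}\dot Y_k^2+\sum_k\dot\xi_{J,k}^2\Big).$$
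The cells are disjoint, so the sum of the right sides over $J$ is at most $C\varepsilon^2(|\dot Y|^2+|\dot\xi|^2)$. By (A.1),
$$|\dot X|\le(1+C\varepsilon)\big(|\dot Y|^2+|\dot\xi|^2\big)^{1/2}.\qquad∎$$
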